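# A Short Proof of a Structure Theorem for Consecutive Ones Submatrix Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dom, Guo, and Niedermeier showed that if a 0/1-matrix has at most Δ ones per row and avoids an explicit finite set of Tucker's forbidden submatrices, depending on Δ, then each of its components has the Circular Ones Property. We give a short proof of this theorem for all Δ. The only result used without proof is Tucker's characterization of the Consecutive Ones Property, on which the original proof also rests. Applying it twice removes the case distinction over sets of complemented rows, and a simple covering lemma replaces the analysis of distances.

## 1 Introduction

If the columns of a 0/1-matrix can be ordered so that the 1's of each row form an interval, then the matrix is said to have the *Consecutive Ones Property (C1P)*. The property can be tested in linear time [1], and Tucker [10] characterized it by forbidden submatrices. For matrices without the C1P, one is led to the following problem.

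> **Min-COS**
> **Input:** An $m\times n$ 0/1-matrix $M$.
> **Task:** Delete as few columns as possible so that the remaining matrix has the C1P.

Hajiaghayi and Ganjali [6] and Tan and Zhang [8] proved the problem NP-hard even for very sparse matrices. Dom, Guo, and Niedermeier [4, 5] gave approximation and fixed-parameter algorithms for $(*,\Delta)$-*matrices*, that is, matrices with at most $\Delta$ ones per row, where $\Delta$ is constant. These algorithms rest on their main structural result [4, Theorem 4]: if a $(*,\Delta)$-matrix avoids a certain finite set $X$ of Tucker's matrices, then the columns of each component can be placed on a circle so that the 1's of each row form an arc.

The proof in [4] fixes a column, complements the rows having a 1 in it, and finds one of Tucker's matrices in the result. It then distinguishes cases according to the type of this matrix and to which of its rows were complemented. The hardest case, a long cycle, is split further by the parity of its distance from the fixed column. Several cases are omitted in [4]; see [5] for the full version and also [3]. Later, Safe [7] used the same complementation to determine all minimal forbidden submatrices for the circular property. His characterization does not involve connectivity, and we do not use it.

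We prove the theorem in full. Our proof begins as in [4] and then differs in two respects.

1. We undo the complementation and apply Tucker's characterization *a second time*, to the submatrix just found. This shows that the submatrix has at least $\Delta+2$ rows. Counting 1's then determines exactly which rows were complemented, so no sets of rows need to be enumerated.
2. In all remaining cases we are left with a cycle whose rows miss some column. We exclude this by looking at a single row that leaves the cycle (Lemma 1). No distances are needed.

The complementation is due to Tucker [9]. That it turns two of his families into cycles was observed in [4, Lemmas 1 and 2]; the instances we need are computed directly below. Lemma 1 is a matrix counterpart of the familiar fact that chordless cycles of length at least four are dominating in connected claw-free and net-free graphs; compare the study of such graphs by Cao [2].

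## 2 Preliminaries

All matrices are 0/1-matrices, and $\Delta$ is a positive integer. We identify a row with the set of columns in which it has a 1. *Complementing* a row replaces this set by its complement. A *0-column* is a column that lies in no row. A matrix *contains* $T$ if one of its submatrices equals $T$ up to permuting rows and columns.

The *representing graph* of a matrix is the bipartite graph joining each row to its columns. A matrix is *connected* if this graph is connected. The *components* of a matrix are the submatrices given by the components of this graph.

A matrix has the *Circular Ones Property (Circ1P)* if its columns can be placed on a circle so that every row is an *arc*, that is, a possibly empty set of cyclically consecutive columns. Clearly, the C1P implies the Circ1P.

## 3 $(*,\Delta)$-Matrices

**Definitions and Observations.** For $k\ge1$, let $P_k$ stand for the $k+1$ rows $\{1,2\},\{2,3\},\dots,\{k+1,k+2\}$. The *Tucker matrices* are the following. None of them has a 0-column.

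| Matrix | Columns | Rows | Number of rows |
|---|---|---|---|
| $M_{\mathrm I_k}$ | $1,\dots,k+2$ | $P_k,\ \{1,k+2\}$ | $k+2$ |
| $M_{\mathrm{II}_k}$ | $1,\dots,k+3$ | $P_k,\ \{2,\dots,k+3\},\ \{1,\dots,k+1,k+3\}$ | $k+3$ |
| $M_{\mathrm{III}_k}$ | $1,\dots,k+3$ | $P_k,\ \{2,\dots,k+1,k+3\}$ | $k+2$ |
| $M_{\mathrm{IV}}$ | $1,\dots,6$ | $\{1,2\},\{3,4\},\{5,6\},\{1,3,5\}$ | $4$ |
| $M_{\mathrm V}$ | $1,\dots,5$ | $\{1,2\},\{3,4\},\{1,2,3,4\},\{1,3,5\}$ | $4$ |

**Theorem 1 ([10, Theorem 9]).** *A matrix has the C1P iff it contains no Tucker matrix.*

For a column $c$ of a matrix $A$, let $A^c$ be obtained from $A$ by complementing all rows that contain $c$. Thus $c$ is a 0-column of $A^c$.

**Observation 1 ([9]).** *$A$ has the Circ1P iff $A^c$ has the C1P.*

*Proof.* The complement of an arc is an arc, so $A$ has the Circ1P iff $A^c$ does. Cutting the circle at the 0-column $c$ turns all arcs of $A^c$ into intervals. □

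The finite set of forbidden submatrices from [4] is
$$X:=\{M_{\mathrm I_k}\mid 1\le k\le\Delta-1\}\cup\{M_{\mathrm{II}_k}\mid 1\le k\le\Delta-2\}\cup\{M_{\mathrm{III}_k}\mid 1\le k\le\Delta-1\}\cup\{M_{\mathrm{IV}},M_{\mathrm V}\}.$$
A matrix is *$X$-free* if it contains no member of $X$. A *hole* is a submatrix that equals some $M_{\mathrm I_k}$ up to permutations.

**Observation 2.** *In an $X$-free $(*,\Delta)$-matrix, every Tucker submatrix is a hole with at least $\Delta+2\ge4$ rows.*

*Proof.* The matrices $M_{\mathrm{II}_k}$ and $M_{\mathrm{III}_k}$ have a row of size $k+2$ and $k+1$, respectively, so those outside $X$ cannot occur. An $M_{\mathrm I_k}$ outside $X$ has $k+2\ge\Delta+2$ rows, and it can occur only if $\Delta\ge2$. □

**The Structural Theorem.** Connectivity enters only through the following covering lemma.

**Lemma 1.** *Let $A$ be a connected $X$-free $(*,\Delta)$-matrix. If the rows $R_1,\dots,R_\ell$ of $A$ form a hole on some set of columns, then every column of $A$ lies in one of these rows.*

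*Proof.* Let $C=\{c_1,\dots,c_\ell\}$ be the columns of the hole, numbered so that $R_i\cap C=\{c_i,c_{i+1}\}$, with indices modulo $\ell$. By Observation 2, $\ell\ge\Delta+2\ge4$. Suppose that $U:=R_1\cup\dots\cup R_\ell$ misses a column. Since $A$ is connected, some row $S$ contains both a column $y\in U$ and a column $z\notin U$.

Suppose first that $S$ meets $C$. As $z\in S$, it does so in at most $\Delta-1$ columns. After a cyclic renumbering, let $c_2,\dots,c_{k+1}$ be a maximal run of consecutive columns of $C$ in $S$. Since $k+2\le\Delta+1<\ell$, the columns $c_1$ and $c_{k+2}$ are distinct, and neither lies in $S$. Hence the rows $R_1,\dots,R_{k+1},S$ form an $M_{\mathrm{III}_k}$ on the columns $c_1,\dots,c_{k+2},z$.

Now suppose that $S$ is disjoint from $C$, so that $y\notin C$.

- If $y$ lies in two consecutive rows of the hole, say $R_1$ and $R_2$, then $R_1,R_2,S$ form an $M_{\mathrm{III}_1}$ on the columns $c_1,y,c_3,z$.
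- Otherwise we may assume $y\in R_2\setminus(R_1\cup R_3)$. Then $R_1,R_3,S,R_2$ form an $M_{\mathrm{IV}}$ on the columns $c_2,c_1,c_3,c_4,y,z$.

Each outcome contradicts Observation 2. □

**Theorem 2 ([4, Theorem 4]).** *Every component of an $X$-free $(*,\Delta)$-matrix has the Circ1P.*

*Proof.* Suppose that a component $A$ lacks the Circ1P, and let $c$ be any column of $A$. By Observation 1 and Theorem 1, $A^c$ contains a Tucker matrix $T$, say with $t$ rows. The 0-column $c$ is not a column of $T$. Let $B$ be the submatrix of $A$ formed by the rows of $T$ and by the columns of $T$ together with $c$. Each row of $B$ is either the corresponding row of $T$ or its complement, taken within the columns of $B$.

Since $B^c$ contains $T$, Observation 1 shows that $B$ lacks the Circ1P, and hence the C1P. So, by Theorem 1 again, *$B$ itself contains a Tucker matrix*. Observation 2 now gives $t\ge\Delta+2$, and therefore

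$$\text{every row of } B \text{ has size at most } t-2. \tag{1}$$

This excludes $T=M_{\mathrm{IV}}$ and $T=M_{\mathrm V}$: there $t=4$, while both the row $\{1,3,5\}$ and its complement, which includes $2,4,c$, have size at least three.

Every other Tucker matrix has at least $t$ columns, and each of its rows has size $2$ or $t-1$. A row of size $t-1$ violates (1), so $B$ has its complement. The complement of a row of size $2$ has size at least $(t+1)-2$ and violates (1), so $B$ has the row itself. This determines $B$:

| $T$ | Rows of $B$ | They form a hole on | They all miss column |
|---|---|---|---|
| $M_{\mathrm I_k}$ | $P_k,\ \{1,k+2\}$ | $1,\dots,k+2$ | $c$ |
| $M_{\mathrm{II}_k}$ | $P_k,\ \{1,c\},\ \{k+2,c\}$ | $1,\dots,k+2,c$ | $k+3$ |
| $M_{\mathrm{III}_k}$ | $P_k,\ \{1,k+2,c\}$ | $1,\dots,k+2$ | $k+3$ |

Each line of the table contradicts Lemma 1. □

**Algorithms.** For completeness, we recall how the algorithms of [4] follow from Theorem 2. Nothing in this part is new.

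**Corollary 1 ([4, Theorems 5 and 6]).** *Fix $\Delta\ge2$. Let $q=6$ if $\Delta=3$, and $q=\Delta+2$ otherwise. On $(*,\Delta)$-matrices, Min-COS has a polynomial-time factor-$q$ approximation. Moreover, whether $d$ column deletions suffice can be decided in $O(q^d\cdot(\min\{m^{\Delta+1}n,\,mn^q\}+mn^\Delta))$ time.*

*Proof.* First let the input be $X$-free. Its components can be solved independently, and each has a circular arrangement by Theorem 2. Delete $\Delta-1$ consecutive columns of this arrangement (all columns, if there are fewer) and cut the circle at the gap. An arc spanning the gap would have size at least $\Delta+1$, so all rows become intervals. Thus each component needs at most $\Delta-1$ deletions. Trying all such sets with the linear-time test of [1] finds an optimal solution in $O(mn^\Delta)$ time.

A member of $X$ occurring in a $(*,\Delta)$-matrix has at most $\Delta+1$ rows and $q$ columns. By trying all choices of its rows, or all choices of its columns, it can be found in $O(\min\{m^{\Delta+1}n,mn^q\})$ time. Every solution deletes at least one of its columns. Deleting all of them, and repeating until the matrix is $X$-free, gives the approximation. Branching on them to depth at most $d$ gives the exact algorithm. □

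## 4 Future Work

Our proof uses the exclusion of all holes with at most $\Delta+1$ rows, and most of these exclusions are necessary. For $1\le k\le\Delta-3$, add to $M_{\mathrm I_k}$ a 0-column and then a row consisting of all columns. The result is a connected $(*,\Delta)$-matrix that lacks the Circ1P and whose only Tucker submatrix is $M_{\mathrm I_k}$. We have not examined whether an equally short argument works when the two longest holes are removed from $X$. It would also be interesting to know whether the second application of Theorem 1 shortens other proofs that pass between the C1P and the Circ1P.
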